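\documentclass{svjour3}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\smartqed
\begin{document}

\title{The asymptotic worst case of rounding to nearest for irredundant programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The standard model of floating point arithmetic lets an adversary choose every
rounding error, whereas in a machine these errors are determined by the input.
We compare the two for a fixed straight-line program, in binary arithmetic with
rounding to nearest and no overflow or underflow, as the precision grows. We assume
that the program is irredundant: no nontrivial integer combination of its inputs and
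of the results of its non-additive operations is constant. Near almost every input,
we find the joint limit distribution of all rounding errors and the exact first order
constant of the worst error. If no operand of an addition is used elsewhere, and the
rounding of the inputs is counted, this constant is at least one third of the one
given by the standard model, whatever the length of the program. One third is optimal.
For the solution of linear systems by Gaussian elimination we obtain one fifth.
For irredundant rational programs without constants, a precision polynomial in their
length, degree and coefficient size suffices near most inputs, and inputs with
prescribed errors can be found in polynomial time. We apply the theory to the Taylor
form of extended Floater-Hormann interpolants with a transcendental step.
\end{abstract}

\section{Introduction}
Given a straight-line program with input $x \in \R^n$, exact intermediate values
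$v_1,\dots,v_m$ and result $f$, the standard model of floating point arithmetic
\cite{Higham} multiplies the result of each operation by an arbitrary factor
$1 + \delta_k$ with $|\delta_k| \leq u$. To first order in the unit roundoff $u$,
the largest error that this model allows is $u S(x)$, where
\begin{equation}
\label{defS}
S(x) := \sum_{k = 1}^m |\lambda_k v_k|
\end{equation}
and $\lambda_k$ is the derivative of $f$ with respect to a perturbation added to
$v_k$ \cite{Linnainmaa}. The first order term of any bound proved in this model is
at least $uS(x)$.

In a machine the $\delta_k$ are not free. They are functions of the input, and there
may be many more operations than inputs. Camargo and Mascarenhas met this issue in
the appendix of their article on extended Floater-Hormann interpolants \cite{CM}.
By switching the rounding mode during the extrapolation step, they produced errors
which the standard model must cover and which exceed by far those they observed when
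rounding to nearest. They remarked that rounding to nearest might never produce such
a pattern, expressed doubts about treating the errors as independent, and concluded
that a realistic theory needs further hypotheses on the arithmetic.

This leads to two questions about algorithms in general. Which patterns of errors does
rounding to nearest produce? How much could any true hypothesis on the arithmetic
improve upon \eqref{defS}? We answer both questions, in the limit of high precision,
for the {\it irredundant} programs defined in Section \ref{sec_patterns}. These
include inner and matrix products, Horner's rule and Gaussian elimination. Near almost
every input of such a program we prove the following.
\begin{enumerate}
\item The errors in multiplications, divisions and square roots can be prescribed
simultaneously, to any accuracy, by moving the input a number of units in the last
place which does not depend on the precision. The errors in additions obey an explicit
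finite model, and there is no other constraint (Theorem \ref{thm_patterns}).
\item The worst error is asymptotic to $uW(x)$, for an explicit $W(x)$. When no operand
of an addition is used elsewhere, and the rounding of the inputs is counted,
\[
W(x) \leq S(x) \leq 3 W(x).
\]
The constant $3$ does not depend on the program and cannot be reduced. If every addition
has at least one operand that is not used elsewhere, and each sum has at most $\sigma$
other operands, then the constant $3 + 2\sigma$ works (Theorem \ref{thm_worst}).
\item If no value enters additions more than once, then for random neighboring inputs
the limiting errors are martingale differences, although they need not be independent
(Theorem \ref{thm_random}).
\end{enumerate}
Thus, for the programs in the second item, the pessimism of the standard model is due
to the rarity of the bad inputs and not to their absence. They are close to almost
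every input, and no knowledge of the arithmetic can improve a worst case first order
bound by more than the factor above.

To our knowledge, the sharpness of error bounds for rounding to nearest has been
established one algorithm at a time, by constructing special inputs. Examples are
complex multiplication \cite{BPZ}, $2 \times 2$ determinants \cite{JLM} and summation
\cite{LangeRump,Masc}; see the survey \cite{Acta}. As in \cite{BPZ,JLM}, we understand
sharpness asymptotically in the precision. The refinement of \eqref{defS} in which
$|v_k|$ is replaced by a power of two is used for upper bounds in \cite{FPTaylor}.

The idea that rounding errors become equidistributed as the precision grows is old.
Voevodin developed it for computations in linear algebra \cite{Voevodin}, and Diamond and
Vladimirov proved asymptotic independence for dynamical systems rounded to a uniform
grid, under a nonresonance condition similar to ours \cite{DV}. Our use of Weyl's
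criterion follows this line of work. What we need beyond it is the joint law with the
trailing bits of the computed values, because these bits govern the additions, whose
errors are neither uniform nor independent. Lattice reduction, which we use in Section
\ref{sec_precision}, was applied in \cite{SLZ} to find arguments at which a function
is hard to round.

Sections \ref{sec_patterns}, \ref{sec_worst} and \ref{sec_random} prove the three
items above. Section \ref{sec_precision} shows that, for rational programs without
constants, polynomially many bits suffice and the inputs can be computed efficiently.
We make no claim that the $53$ bits of double precision suffice for a given large
program. Section \ref{sec_examples} treats classical algorithms and extended
interpolants, and the appendix shows why our hypotheses are needed.

\section{The patterns of rounding errors}
\label{sec_patterns}
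This section describes all the rounding errors committed near a typical input.
We use binary numbers with $p$ significant bits and unbounded exponents. We write
$u := 2^{-p}$, and $\fl$ rounds to nearest with ties to even.

A {\it program} has nodes $1,\dots,m$. The first $n$ nodes are the inputs, $v_j = x_j$.
Every other node is an {\it addition} or a {\it product}:
\[
v_k = \pm v_i \pm v_j \quad (i,j < k) \qquad \text{or} \qquad
v_k = \varphi_k(v_1,\dots,v_{k-1},c).
\]
The word product stands for any real analytic operation evaluated with a single correct
rounding, such as a multiplication, a division, a square root or a fused multiply-add.
The vector $c$ contains real constants. They are stored as numbers $\hat{c} = c + O(u)$
which do not depend on the input. Constants occurring in additions must be declared as
inputs. We denote by $\cA$ and $\cP$ the sets of additions and products, and by $M$ the
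number of products. Inputs and products are called {\it atoms}. The input ranges over a
connected open set $\Omega$ on which all operations are analytic.

For an input $z$, the machine computes $\hat{v}_j = \fl(z_j)$ for $j \leq n$ and then
rounds the result of each operation. We denote by $u e_k$ the amount added by the
rounding at node $k$. Some nodes are {\it outputs}, $f$ is a fixed linear combination of
them, and $\hat{f}$ is the same combination of their computed values. We compare
$\hat{f}(z)$ with the exact result $f(z)$ for the stored constants. If $K \geq 1$,
$Ku$ is small and $\|z - x\|_\infty \leq K u$, then Taylor's theorem gives
\begin{equation}
\label{first_order}
\hat{f}(z) - f(z) = u \sum_{k=1}^m \lambda_k e_k + O(K u^2).
\end{equation}
Here and below, $v_k$ and $\lambda_k$ are evaluated at $x$ with the exact constants,
and implied constants do not depend on $p$, $K$ or $z$.

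\begin{definition}
The program is {\it irredundant} if no nontrivial integer combination of its atoms is
constant on $\Omega$. A point $x \in \Omega$ is {\it regular} if no atom vanishes at $x$
and no $|v_k|$ is a power of two. It is {\it generic} if, in addition, the gradients of
the atoms at $x$ are linearly independent over $\Q$.
\end{definition}

Almost every point is generic for an irredundant program. Indeed, every addition is an
integer combination of atoms, so it is either nonconstant or identically zero, and the
points to be excluded lie in the zero sets of countably many nonzero analytic functions.
A program which is not irredundant has no generic points.

Fix a regular point $x$. Let $q_k$ be the power of two with $q_k < |v_k| < 2 q_k$, and
put $q_k := 0$ when $v_k = 0$. The floating point numbers near $v_k \neq 0$ are the
multiples of $2 u q_k$. For $q > 0$, let $R_q$ be rounding to the nearest multiple of
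$2q$, with ties going to multiples of $4q$, and let $R_0$ be the identity. The maps
$R_{q_k}$ are odd and commute with translation by
\[
L := 4 \max_k q_k.
\]
A {\it residue pattern} $r$ assigns to each atom $k$ a class $r_k \in 2 q_k \Z / L \Z$.
These patterns form a finite set $\cR$. We extend $r$ to the additions, and define their
errors, by
\begin{equation}
\label{finite_model}
r_k := R_{q_k}(\pm r_i \pm r_j) \qquad \text{and} \qquad
e_k(r) := r_k - (\pm r_i \pm r_j).
\end{equation}
The real number $e_k(r)$ does not depend on the representatives of the classes.
The residue pattern $r(z)$ of an input $z$ near $x$ consists of the numbers
$\hat{v}_k/u$ modulo $L$, that is, of the last few bits of the computed atoms. The vector
$e_\cP(z)$ of the errors in the products lies in the box
\[
Q := \prod_{k \in \cP} [-q_k,q_k].
\]
Finally, $F(x,K)$ is the set of floating point vectors $z$ with
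$\|z - x\|_\infty \leq K u$.

\begin{theorem}
\label{thm_patterns}
Let $x$ be a regular point. If $K \geq 1$ and $K^2 u$ is small enough, then
$e_k = e_k(r(z))$ for all $z \in F(x,K)$ and $k \in \cA$. Moreover:
\begin{itemize}
\item[(i)] If $x$ is generic, then for every $\varepsilon > 0$ there is $K_0$ with the
following property. If $K_0 \leq K \leq u^{-1/2}/K_0$ and $z$ is uniformly distributed
in $F(x,K)$, then
\[
\left| \Pr\big( r(z) = r, \ e_\cP(z) \in B \big)
- \frac{1}{|\cR|} \, \frac{\vol \, B}{\vol \, Q} \right| \leq \varepsilon
\]
for every $r \in \cR$ and every box $B \subset Q$.
\item[(ii)] If $x$ is not generic, then there is $w \in \R^M \setminus \{0\}$ such that,
for the inputs $z \in F(x,K)$ with a given residue pattern, $w \cdot e_\cP(z)$ is within
$O(K^2 u)$ of a set of $O(1)$ numbers.
\end{itemize}
\end{theorem}

In (i) we may take $K = K_0$ for all large $p$. Therefore, every combination of a residue
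pattern and of approximate errors in the products is obtained by changing the input by a
bounded number of units in the last place. This holds even when there is only one input.
Part (ii) shows that, at a regular point, genericity is necessary for this conclusion.

\subsection{Proof of Theorem \ref{thm_patterns}}
\label{sub_patterns}
We guess the computed values of all atoms and then check the guess. Fix $r \in \cR$ and
$p$. For each atom $k$, let $a^0_k$ be the least number in the class $r_k$ which is not
smaller than $v_k/u$. Given $\alpha \in \Z^n$ and $\beta \in \Z^M$ of size $O(K)$, put
\[
a := a^0 + L \, (\alpha,\beta),
\]
where $\alpha$ refers to the inputs and $\beta$ to the products. When $Ku$ is small, the
{\it candidates} $\hat{v}_k := u a_k$ are floating point numbers close to $v_k$.

Perform the additions in floating point arithmetic, starting from the candidates.
By induction, the number to be rounded at $k \in \cA$ is $v_k + O(Ku)$. If $v_k \neq 0$,
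then regularity shows that $\fl$ acts on it as $s \mapsto u R_{q_k}(s/u)$. If $v_k = 0$,
then it is a multiple of $2u\min\{q_i : q_i > 0\}$ by an integer of size $O(K)$, and so it
is a floating point number. In both cases the error is $u e_k(r)$. Writing
$\hat{v}_k = v_k + u \xi_k$, we obtain
\begin{equation}
\label{xi_add}
\xi_k = \pm \xi_i \pm \xi_j + e_k(r) \qquad \text{for } k \in \cA.
\end{equation}
For $k \in \cP$, consider the residual
\[
\rho_k := \frac{\hat{v}_k - \varphi_k(\hat{v}_1,\dots,\hat{v}_{k-1},\hat{c})}{u}
= \xi_k - \sum_{i < k} \partial_i \varphi_k \, \xi_i
- \partial_c \varphi_k \, \frac{\hat{c} - c}{u} + O(K^2 u).
\]
Use \eqref{xi_add} to eliminate the additions from the right hand side. Its linear part
becomes $T \xi_\cP + T' \xi_{\mathrm{in}}$, where $\xi_{\mathrm{in}} := (\xi_1,\dots,\xi_n)$,
the matrices $T$ and $T'$ depend only on $x$, and $T$ is unit lower triangular. Let $J$ be
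the Jacobian matrix of the products with respect to the inputs, at $x$. By the chain rule,
the linear part vanishes when $\xi_\cP = J \xi_{\mathrm{in}}$. Hence $T' = -TJ$, and
\begin{equation}
\label{residual}
\rho = L \, T (\beta - J \alpha) + \gamma + O(K^2 u),
\end{equation}
where $\gamma = O(1)$ depends on $r$ and $p$, but not on $\alpha$ or $\beta$.

If $|\rho_k| < q_k$ for all $k \in \cP$, then each candidate is the correct rounding of
its operation. By induction on $k$, the candidates are then the values computed from the
input $z = u(a_1,\dots,a_n)$, and we have $r(z) = r$ and $e_\cP(z) = \rho$. Conversely,
the values computed from any $z \in F(x,K)$ are $v_k + O(Ku)$. They are therefore
candidates for the pattern $r(z)$, with $\rho = e_\cP(z)$. This proves the first
assertion of the theorem.

The gradients of the inputs are the unit vectors. Thus, $x$ fails to be generic if and
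only if $J^T h \in \Z^n$ for some $h \in \Z^M \setminus \{0\}$. In this case we take
$w := T^{-T} h$, and \eqref{residual} yields
\[
w \cdot e_\cP(z) \in w \cdot \gamma + L \Z + O(K^2 u).
\]
Since $e_\cP(z)$ is bounded, (ii) follows.

Suppose now that $x$ is generic. Fix $r$, a box $B \subset Q$ and a closed box $B'$ in
the interior of $B$. The inputs in $F(x,K)$ with residues $r_1,\dots,r_n$ correspond to
the vectors $\alpha$ in a box of $\Z^n$ whose sides have order $K$. They form a fraction
$\prod_{j \leq n} (2 q_j/L) + O(1/K)$ of $F(x,K)$. Call $\alpha$ {\it good} if there is
$\beta \in \Z^M$ with
\begin{equation}
\label{good}
\beta - J \alpha \in (LT)^{-1} (B' - \gamma).
\end{equation}
Such a $\beta$ has size $O(K)$. When $K^2 u$ is small, \eqref{residual} shows that $\rho$
is in the interior of $B$. Therefore, the input associated with a good $\alpha$ satisfies
$r(z) = r$ and $e_\cP(z) \in B$.

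The parallelepiped in \eqref{good} has volume $L^{-M} \vol \, B'$, and it is mapped
injectively to $\R^M/\Z^M$. In fact, for $\beta \in \Z^M \setminus \{0\}$ the first
nonzero entry of $LT\beta$ has modulus at least $L$, while the sides of $B'$ are at most
$L/2$. For $h \in \Z^M \setminus \{0\}$ we have $J^T h \notin \Z^n$. Summing geometric
series, we see that the mean of $\exp(2 \pi \mathrm{i} \, h \cdot J\alpha)$ over our box of
vectors $\alpha$ is $O(1/K)$, wherever this box is located. By Weyl's criterion \cite{KN},
the proportion of good $\alpha$ tends to $L^{-M} \vol \, B'$ as $K \to \infty$. The
convergence is uniform in $\gamma$, because translations do not change the moduli of these
means. Since $|\cR|$ is the product of $L/(2q_k)$ over the atoms, we conclude that
\[
\Pr\big( r(z) = r, \ e_\cP(z) \in B \big) \geq
\frac{1}{|\cR|} \, \frac{\vol \, B'}{\vol \, Q} - o(1)
\qquad \text{as } K \to \infty \text{ and } K^2 u \to 0.
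\]
As $B'$ is arbitrary, we may replace it by $B$ in this inequality.

Finally, divide $Q$ into small congruent boxes. The lower bounds for their interiors and
for all $r \in \cR$ add up to $1 - o(1)$, so they are also upper bounds up to $o(1)$, and
the boundaries of the small boxes have probability $o(1)$. Every box in $Q$ lies between
two unions of small boxes with nearly the same volume. This proves (i). \qed

\section{The worst case}
\label{sec_worst}
In this section we compute the worst error and compare it with \eqref{defS}. For a regular
point $x$, define
\begin{equation}
\label{defW}
W(x) := \sum_{k \text{ atom}} |\lambda_k| \, q_k
\ + \ \max_{r \in \cR} \sum_{k \in \cA} \lambda_k e_k(r).
\end{equation}
The comparison depends on how the program reuses its summands. An operand of an addition
is {\it private} if it is not an output and has no other occurrence as an operand in the
program. Otherwise it is {\it shared}. By joining each private operand to its addition we
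partition the additions, together with the private atoms, into rooted trees. We call these
trees the {\it sums} of the program.

\begin{theorem}
\label{thm_worst}
Let $x$ be a generic point.
\begin{itemize}
\item[(i)] For every $\varepsilon > 0$ there is $K$ such that, for all large $p$, the
supremum and the infimum of $(\hat{f}(z) - f(z))/u$ over the real vectors $z$ with
$\|z - x\|_\infty \leq K u$ are within $\varepsilon$ of $W(x)$ and $-W(x)$, respectively.
\item[(ii)] If every addition has a private operand, and each sum contains at most $\sigma$
additions with a shared operand, then
\begin{equation}
\label{main}
W(x) \leq S(x) \leq (3 + 2 \sigma) \, W(x).
\end{equation}
For $\sigma = 0$, no constant smaller than $3$ is valid for all programs.
\end{itemize}
The same holds with $z$ restricted to floating point vectors, provided that we omit the
terms $k \leq n$ from $S$ and $W$ and regard all inputs as shared.
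\end{theorem}

Before the proof, let us see what the theorem means for error analysis. Consider an
irredundant program as in (ii). Suppose that, using any properties of rounding to nearest
whatsoever, one proves that
\[
|\hat{f}(z) - f(z)| \leq (\phi(z) + o(1)) \, u \qquad \text{as } p \to \infty,
\]
locally uniformly in $\Omega$, with $\phi$ continuous. Then $W \leq \phi$ at the generic
points. These points are dense and $S$ is continuous, so $S \leq (3 + 2\sigma) \phi$ on all
of $\Omega$. Up to this factor, the first order bound was already true in the standard
model.

\subsection{Proof of Theorem \ref{thm_worst}}
By \eqref{first_order} and the first assertion of Theorem \ref{thm_patterns}, applied to
$\fl(z)$, the supremum in (i) is at most $W(x) + O(Ku)$. For the reverse inequality, apply
Theorem \ref{thm_patterns}(i) to a maximizing pattern in \eqref{defW} and to a small box at
a vertex of $Q$ where $\sum_{k \in \cP} \lambda_k e_k$ is largest. This gives a floating
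point input. Moving its $j$th entry by less than $u q_j$ does not change the computation,
and gives $e_j$ any value in $(-q_j,q_j)$. The infimum is treated in the same way, since
$e_k(-r) = - e_k(r)$. This proves (i).

The first inequality in \eqref{main} follows from $|e_k(r)| \leq q_k \leq |v_k|$. To prove
the second one we construct a pattern, using real representatives for the classes. We give
the value $0$ to every atom which is not private, and we will arrange that the root of
every sum has value $0$. Then all shared operands have value $0$, and we can treat the sums
separately.

Consider one sum. Its leaves are atoms, because every addition has a private operand.
Changing the sign of a node changes neither $S$ nor $W$, so we may assume that all private
operands enter with a plus sign. All nodes of the sum then have the same coefficient
$\lambda$. Let $N$ be the total of the $|v_k|$ over these nodes, and let $\mu$ be the
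largest of their $q_k$. The {\it gain} of a choice of values for the leaves is
\[
\sum_{\text{leaves } k} q_k + \sum_{\text{additions } k} e_k(r).
\]
Let $G$ be the largest gain among the choices which give the value $0$ to the root. We claim
that
\begin{equation}
\label{claim}
N \leq 3 G + 2 \mu \sigma \qquad \text{and} \qquad \mu \leq G.
\end{equation}
This implies \eqref{main}. Indeed, after negating the values of the leaves if $\lambda < 0$,
the sum contributes $|\lambda| G$ to \eqref{defW}, and it contributes $|\lambda| N$ to
\eqref{defS}. The atoms outside the sums satisfy $|v_k| \leq 2 q_k$.

For a leaf $k$, put $g_k := q_k$. For an addition $k$, let $a$ be a private operand with the
smallest $g_a$, let $b$ be the other operand, and put $g_k := \max\{q_k,g_a\}$. The $g_k$ are
powers of two, and
\begin{equation}
\label{size}
|v_k| \leq 2 g_k \leq 2 \mu.
\end{equation}
Let $N_k$ be the total of the $|v_i|$ over the subtree with root $k$, and let $s_k$ be the
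number of its additions with a shared operand. For each $t \in 2 g_k \Z$ we will choose the
leaves of this subtree so that $r_k = t$, none of its errors is negative, and its gain
$G_k(t)$ satisfies
\begin{equation}
\label{induction}
\Delta_k(t) := 3 G_k(t) + 2 \mu s_k - N_k \ \geq \ - \frac{|v_k|}{2} +
\begin{cases} 2 g_k & \text{if } t \in 4 g_k \Z, \\ 0 & \text{otherwise.} \end{cases}
\end{equation}
The two alternatives reflect the rule for ties: an addition can commit the maximal error
only when its result is even.

For a leaf we take $r_k = t$, and $\Delta_k(t) = 3 q_k - |v_k| \geq 2 q_k - |v_k|/2$. For an
addition we pick $e \geq 0$ in $2 g_a \Z$ with $R_{q_k}(t - e) = t$. By induction, we give the
value $t - e$ to $a$ and the value $0$ to $b$. Then $e_k(r) = e$ and
\[
\Delta_k(t) = \Delta_a(t - e) + C + 3 e - |v_k|,
\]
where $C := \Delta_b(0) \geq 2 g_b - |v_b|/2$ if $b$ is private, and $C := 2 \mu$ if $b$ is
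shared. By \eqref{size} and the choice of $a$, in both cases
\begin{equation}
\label{nonneg}
C \geq g_a \qquad \text{and} \qquad \Delta_a(t - e) + C \geq 0.
\end{equation}
There are four cases.
\begin{itemize}
\item[(a)] If $q_k \leq g_a$, then $g_k = g_a$ and we take $e = 0$. It suffices to show that
$C \geq (|v_a| + |v_k|)/2$. This follows from \eqref{size} when $b$ is shared. When $b$ is
private, the identity $v_k = v_a + v_b$ gives
\[
\frac{|v_a| + |v_b| + |v_k|}{2} = \max\{|v_a|,|v_b|,|v_k|\} \leq 2 g_b,
\]
as required. In the remaining cases $g_k = q_k \geq 2 g_a$.
\item[(b)] If $t \in 4 q_k \Z$, we take $e = q_k$. The tie is resolved in favor of $t$, and
\eqref{nonneg} yields $\Delta_k(t) \geq 3 q_k - |v_k| \geq 2 q_k - |v_k|/2$.
\item[(c)] If $t \notin 4 q_k \Z$ and $q_k \geq 4 g_a$, we take $e = q_k/2$. Then
\eqref{nonneg} yields $\Delta_k(t) \geq 3 q_k/2 - |v_k| \geq -|v_k|/2$.
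\item[(d)] If $t \notin 4 q_k \Z$ and $q_k = 2 g_a$, we take $e = 0$. Now $t \in 4 g_a \Z$,
so $\Delta_a(t) \geq g_a$ and $\Delta_k(t) \geq q_k - |v_k| \geq -|v_k|/2$.
\end{itemize}
This proves \eqref{induction}. At the root, with $t = 0$, its right hand side is positive,
and we obtain the first inequality in \eqref{claim}.

For the second inequality, choose a node $k$ with $q_k = \mu$ such that no node below it has
this property. Use the construction above for its subtree with $t = 0$, and give the value
$0$ to all other leaves. The root has value $0$ and no error is negative. Either $k$ is a
leaf or it falls under case (b), and in both situations it contributes $\mu$ to the gain.

To see that $3$ is optimal, take $1 < c < 2$ and add, from left to right, the $n$ inputs
$c, -2c, 2c, -2c, \dots$. This point is generic, because it is regular and there are no
products. The partial sums are $\pm c$ and $e_k(r) = 0$ for every pattern. Hence $W = 2n - 1$
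and $S = (3n - 2) c$, and $S/W \to 3$ as $n \to \infty$ and $c \to 2$.

For floating point inputs we have $e_j = 0$ for $j \leq n$. The proof is the same, with the
value $0$ given to all inputs in the construction of the pattern. In the last example we
replace each summand by the product of two new inputs, chosen generically. \qed

\section{The hypothesis of independence}
\label{sec_random}
Probabilistic error analysis assumes that the rounding errors have mean zero and are
independent \cite{HM}, or that each has mean zero given the previous ones \cite{CHM}. The
second hypothesis is known to hold for stochastic rounding \cite{CHM}. This section shows
that it also holds, in the limit, for rounding to nearest.

\begin{theorem}
\label{thm_random}
Let $x$ be generic and suppose that no node occurs more than once as an operand of
additions. Let $z$ be uniformly distributed in $F(x,K)$, with $K \to \infty$ and
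$K^2 u \to 0$. Then $(e_{n+1},\dots,e_m)$ converges in distribution to a random vector in
which each entry is symmetric conditionally on the previous ones. Consequently, if
$V := (\sum_{k > n} \lambda_k^2 v_k^2)^{1/2} > 0$, then for all $s > 0$
\begin{equation}
\label{azuma}
\limsup \ \Pr\big( |\hat{f}(z) - f(z)| \geq s \, u V \big) \leq 2 \exp(-s^2/2).
\end{equation}
\end{theorem}

When Theorems \ref{thm_worst} and \ref{thm_random} both apply, the typical error near $x$ is
bounded by the Euclidean norm of the vector $(u \lambda_k v_k)$, while the worst error has the
order of its $\ell^1$ norm. Full independence is false. In $(x_1 + x_2) + (x_3 + x_4)$ with
$1 < x_j < 2$, the inner additions are inexact only at ties. If both are inexact then their
results are even, and the outer addition is exact.

\subsection{Proof of Theorem \ref{thm_random}}
By Theorem \ref{thm_patterns}, in the limit $r$ is uniform in $\cR$, the vector $e_\cP$ is
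uniform in $Q$ and independent of $r$, and the errors in the additions are given by
\eqref{finite_model}. It remains to study the latter.

By hypothesis, joining each addition to both of its operands gives a forest whose leaves are
atoms. Put $g_k := q_k$ for an atom. For an addition with operands $i$ and $j$, put
$g := \min\{g_i,g_j\}$ and $g_k := \max\{q_k,g\}$. We prove by induction that, given the errors
of the additions in the subtree with root $k$, the law of $r_k$ is supported on
$2 g_k \Z/L\Z$ and is invariant under translation by $4 g_k$. This is clear for atoms.

The subtrees of $i$ and $j$ are disjoint, and hence independent. Given their errors, the law
of $w := \pm r_i \pm r_j$ is supported on $2 g \Z/L\Z$ and is invariant under translation by
$4g$. It is symmetric, because $-w \equiv w$ modulo $4g$. The error $e_k = R_{q_k}(w) - w$ is
an odd function of $w$, so it is conditionally symmetric. Translation of $w$ by $4 g_k$
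preserves its law, leaves $e_k$ unchanged and translates $r_k$ by $4g_k$. Since
$r_k \in 2 g_k\Z/L\Z$, the induction is complete.

The earlier additions outside the subtree of $k$ depend on other atoms, so conditioning on
their errors changes nothing. The limiting errors are thus martingale differences, with
$|e_k| \leq |v_k|$. Azuma's inequality \cite{Azuma} and \eqref{first_order} give
\eqref{azuma}. \qed

\section{The precision needed to attain a pattern}
\label{sec_precision}
This section makes the attainment of patterns effective for rational programs. Some growth of
the precision is unavoidable. There are fewer than $2^{np}$ inputs with given signs and
exponents, so the $2^M$ sign patterns of $e_\cP$ can all occur only if $p \geq M/n$.

\begin{theorem}
\label{thm_effective}
There is a polynomial $\pi$ with the following property. Consider an irredundant program with
$m$ nodes and no constants, whose products are multiplications and divisions. Suppose that each
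$v_k$ is a quotient of two integer polynomials of degree at most $D$, and that the moduli of the
coefficients of each polynomial add up to at most $2^D$. Given an integer $\ell \geq 1$, put
$\varepsilon := 2^{-\ell}$ and $p_0 := \pi(m,D,\ell)$, and draw $x$ uniformly from
$[-1,1]^n \cap 2^{-p_0} \Z^n$.

With probability at least $1 - \varepsilon$, the point $x$ is regular and, for every
$p \geq p_0$, every $r \in \cR$ and every rational $\tau \in Q$, there is
$z \in F(x,2^{p_0/2})$ with
\[
r(z) = r \qquad \text{and} \qquad |e_k - \tau_k| \leq \varepsilon q_k
\quad \text{for } k \in \cP.
\]
Such a $z$ can be computed in time polynomial in $p$ and in the bit length of $\tau$.
\end{theorem}

The patterns in the proof of Theorem \ref{thm_worst} are given by explicit recursions over the
sums. Therefore, for these programs, the bad inputs behind \eqref{main} can be computed in
polynomial time too.

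\subsection{Proof of Theorem \ref{thm_effective}}
We use two facts about a lattice $\Gamma$ of full rank in Euclidean space $\R^\nu$. First, its
covering radius times the length of the shortest nonzero vector of its dual lattice is at most
$\nu/2$ \cite{Banaszczyk}. Second, for rational data one can find in polynomial time a point of
$\Gamma$ whose distance to a given target is at most $2^{\nu/2}$ times the least possible one
\cite{Babai}.

Call a positive number {\it moderate} if the modulus of its logarithm is bounded by a universal
polynomial in $m$, $D$ and $\ell$. None of the bounds below depends on $p_0$, which is chosen
last. If $P$ is a nonzero integer polynomial of degree $E$ and $2^{-p_0} \leq \delta \leq 1$,
then
\begin{equation}
\label{sublevel}
\Pr\big(|P(x)| < \delta^E\big) \leq 2 E \delta.
\end{equation}
To see this, let $E_1$ be the degree of $P$ in the last variable. Its leading coefficient has
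degree at most $E - E_1$ and is handled by induction on $n$. Given the other variables, $x_n$
is within $\delta$ of a given complex root with probability at most $2 \delta$, and there are
$E_1$ roots. By \eqref{sublevel}, for any fixed family with a moderate number of nonzero integer
polynomials of degree at most $2mD$, all the $|P(x)|$ have a common moderate lower bound with
probability at least $1 - \varepsilon/3$. We use this three times.

Write $v_k = A_k/B_k$. The first family consists of the nonzero $A_k$ and $B_k$. It shows that
the program is defined at $x$ and that $|v_k|$ and $q_k$ are moderate, unless $v_k$ is an
addition which vanishes identically. By irredundancy, such an addition is not an operand of a
product, and the other $v_k$ are not constant. The second family consists of the polynomials
$A_k \pm 2^s B_k$, cleared of denominators, for the polynomially many exponents $s$ which can
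now be relevant. It shows that $x$ is regular, and that the distance from each nonzero $|v_k|$
to the powers of two is moderate.

It follows that $L$, the norms of $J$, $T$, $T^{-1}$ and $\gamma$, and the implied constants in
the derivation of \eqref{residual} have moderate upper bounds. Indeed, the first and second
derivatives of each operation have moderate upper bounds near its exact arguments, and these
quantities arise from them in at most $m$ linear substitutions. For the same reasons, ``$Ku$
is small'' in that derivation means that $Ku$ is below a moderate threshold.

Fix a moderate rational $\eta \leq 1$, independent of $x$, with
$L \|T\|_2 \, \eta \leq \varepsilon q_k/4$ for all $k \in \cP$. Put $\nu := n + M$ and
$H := \nu 2^\nu/\eta$. The third family consists of the nonzero numerators, over the denominator
$\prod_k B_k^2$, of the functions
\[
g + \sum_{k \in \cP} h_k \, \partial_j v_k .
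\]
Here $1 \leq j \leq n$, the vector $h \in \Z^M$ satisfies $\|h\|_2 \leq H$, and the modulus of
$g \in \Z$ is at most a fixed moderate upper bound for $H \|J\|_2 + 1$. By irredundancy, if
$h \neq 0$ then the gradient of $\sum h_k v_k$ is not identically equal to an integer vector.
Therefore there is a moderate rational $\kappa \leq 1$ such that
\begin{equation}
\label{diophantine}
\mathrm{dist}(J^T h, \Z^n) \geq \kappa \qquad \text{for } 0 < \|h\|_2 \leq H.
\end{equation}

Put $K := \nu 2^\nu/\kappa$ and consider the lattice $\Gamma$ and its dual $\Gamma^*$ given by
\[
\Gamma := \Big\{ \Big( \frac{\alpha}{K}, \frac{\beta - J \alpha}{\eta} \Big) \Big\}
\qquad \text{and} \qquad
\Gamma^* = \big\{ \big( K (g + J^T h), \eta h \big) \big\},
\]
with $\alpha, g \in \Z^n$ and $\beta, h \in \Z^M$. By \eqref{diophantine}, every nonzero vector
of $\Gamma^*$ has length at least $\nu 2^\nu$. The two facts above show that we can compute a
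point of $\Gamma$ within distance $1$ of any rational target. Put
$\tau' := (1 - \varepsilon/2) \tau$ and take the target
$(0, (\eta L T)^{-1} (\tau' - \gamma))$. We obtain $\alpha$ and $\beta$, with moderately bounded
norms, such that
\[
\| L T (\beta - J \alpha) + \gamma - \tau' \|_2 \leq L \|T\|_2 \, \eta.
\]
If $\pi$ is large enough and $p \geq p_0$, then the $k$th entry of the remainder in
\eqref{residual} is smaller than $\varepsilon q_k/4$ in modulus, and the candidate input lies in
$F(x,2^{p_0/2})$. Hence $|\rho_k| < q_k$ and $|\rho_k - \tau_k| \leq \varepsilon q_k$, and
Section \ref{sub_patterns} shows that this input has the required properties. All the numbers
involved are rationals of polynomial bit length, and they can be computed exactly in polynomial
time. \qed

\section{Classical algorithms and extended interpolants}
\label{sec_examples}
In this section we check our hypotheses for some common algorithms and then return to the
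problem which motivated this article.

\subsection{Classical algorithms}
The atoms of an inner product, or of the usual product of two matrices, are distinct monomials.
In Horner's rule for $\sum a_i t^i$, with inputs $t$ and $a_i$, the products are
$\sum_{i \geq k} a_i t^{i - k + 1}$ for $k \geq 1$, and no two atoms have a monomial in common.
These programs are irredundant and have $\sigma = 0$. In the first two, the sums may be evaluated
in any order.

The computation of $x^\nu$ by $\nu - 1$ successive multiplications is also irredundant. At a
generic $x \in (1,2^{1/\nu})$, for floating point inputs, we have
$W(x)/x^\nu = \sum_{k=2}^\nu x^{-k}$. Letting $x \to 1$, we see that the bound $(\nu - 1)u$ on
the relative error proved in \cite{GLM} is asymptotically optimal for every $\nu$.

Consider now the solution of $A \xi = b$ by Gaussian elimination followed by forward and back
substitution. Let $l_{ij}$ and $u_{ij}$ be the entries of the triangular factors, and let
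$y_i := \sum_j u_{ij} \xi_j$. The $l_{ij}$ with $i > j$, the $u_{ij}$ with $i \leq j$ and the
$\xi_i$ are birational coordinates on the space of inputs. The products are
\[
l_{ik} \ \ (k < i), \quad l_{ik} u_{kj} \ \ (k < i, \, k < j), \quad
l_{ik} y_k \ \ (k < i), \quad u_{ij} \xi_j \ \ (i < j), \quad \xi_i.
\]
Subtracting suitable products from the inputs $a_{ij}$ and $b_i$ leaves
\[
u_{ij} \ \ (i \leq j), \qquad l_{ij} u_{jj} \ \ (i > j), \qquad u_{ii} \xi_i.
\]
The polynomials in these two lists are not constant, and no two of them have a monomial in
common. Hence the program is irredundant. Every addition has a private product as an operand. The
only operand of a sum which can be shared is its first one, namely $a_{ij}$, $b_i$ or $y_i$. Thus
we can take $\sigma = 1$, and for every component of the solution
\[
S \leq 5 W
\]
at almost every system, of any order. Partial pivoting is covered as well, because near almost
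every matrix the pivots are the same for all large $p$. Theorem \ref{thm_random} applies, and so
does Theorem \ref{thm_effective} for a fixed order of the pivots. In fact, all intermediate values
are short sums of products of quotients of minors, so $D$ is polynomial in the order of the system.

\subsection{Extended Floater-Hormann interpolants}
Given nodes $t_i = t_0 + i h$, data $y_0,\dots,y_N$ and positive integers $d$ and
$\tilde{d} \leq \tilde{n}$, the extended interpolant of Klein \cite{BK,Klein} is evaluated in
three steps. The first one estimates derivatives at the left endpoint by
\begin{equation}
\label{derivatives}
y^{(k)} := \sum_{j = 0}^{\tilde{n}} D_{kj} \, y_j \qquad \text{for } 1 \leq k \leq \tilde{d},
\end{equation}
where the numbers $h^k D_{kj}$ are rational \cite[Section 3.1]{CM}. Terms with $D_{kj} = 0$ are
omitted. The second step forms the Taylor sums
\[
\tilde{y}_i := y_0 + \sum_{k = 1}^{\tilde{d}} \frac{(ih)^k}{k!} \, y^{(k)}
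\qquad \text{for } -d \leq i < 0.
\]
Both steps are repeated at the right endpoint, and $\tilde{y}_i := y_i$ for $0 \leq i \leq N$.
The third step divides $\sum \omega_i \tilde{y}_i$ by $\sum \omega_i$, where
$-d \leq i \leq N + d$, $\omega_i := \tilde{w}_i/(t - t_i)$, and the $\tilde{w}_i$ are the
Floater-Hormann weights with parameter $d$ for the extended grid.

Fix $t \in [t_0,t_N]$, not a node. The inputs are floating point data, and all quantities which
do not depend on them are stored with errors of order $u$. Write $S = S_1 + S_2$, where $S_1$
comes from the operations in the first step and $S_2$ from the others. Let $\Lambda(t)$ be the
Lebesgue function of the interpolant, and let $\Lambda_0(t) := \sum |\omega_i| / |\sum \omega_i|$.

\begin{corollary}
\label{cor_extended}
Suppose that $N > 2 \tilde{n}$, that $h$ is transcendental, and that $y$ is a regular point of
the first step. For every $\varepsilon > 0$ there is $K$ such that, for all large $p$, some data
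$z \in F(y,K)$ lead to a computed value which differs from the exact interpolant of $z$ at $t$ by
at least
\[
(S_1/3 - S_2 - \varepsilon) \, u.
\]
The constant data $y_j = c$ are regular for all but countably many $c$, and for them
\begin{equation}
\label{constant_data}
S_1 \geq |c| \, (\Lambda(t) - \Lambda_0(t)) \qquad \text{and} \qquad
S_2 \leq |c| \, (N + 2 d + \tilde{d} + 2) \, \Lambda_0(t).
\end{equation}
\end{corollary}

Klein's bound \cite{BK,Klein} is $\Lambda_0(t) \leq 2 + \ln(N + 2d)$. On the other hand, Section 4
of \cite{CM} shows that $\max_t \Lambda(t) \geq 2^d/(6 d^2)$ when
$d = \tilde{n} = \tilde{d} \geq 4$. Take these parameters, constant data and a maximizing $t$, and
let $d$ grow with $N$ bounded by a polynomial in $d$. Then $S_2/S_1 \to 0$. Therefore, for each $d$
and high enough precision, rounding to nearest attains a fraction $1/3 - o(1)$ of the standard bound
for the operations of the whole algorithm, and it does so for data which are constant up to their
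last bits.

\subsection{Proof of Corollary \ref{cor_extended}}
Regard the first step as a program whose outputs are the data and the estimated derivatives, and
let $f$ be the linear combination of them which gives the interpolant. The two endpoints use
disjoint sets of data. The gradient of each atom is a multiple of a unit vector, and for a given
datum the factors are $1$ and nonzero rational multiples of distinct powers $h^{-k}$ with
$k \geq 1$. They are linearly independent over $\Q$, so $y$ is generic. Moreover $\sigma = 0$.

By Theorem \ref{thm_worst}, there are two floating point inputs for which the first step
contributes at least $(S_1/3 - \varepsilon/2) u$ and at most $-(S_1/3 - \varepsilon/2) u$ to the
error, respectively. Up to $O(K u^2)$, the other operations contribute at most $u S_2$ in modulus,
and the errors in the stored constants contribute the same amount for both inputs. Hence one of the
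two inputs has the stated error.

For $y_j = c$, each value in the first step is a fixed multiple of $c$, so only countably many $c$
fail to be regular. The coefficient of $y_j$ in the interpolant has two parts. One passes through
the products in the first step, and the other is the coefficient obtained by keeping the estimated
derivatives fixed. The moduli of the second parts add up to at most $\Lambda_0(t)$. Thus the
products alone contribute at least $|c| (\Lambda(t) - \Lambda_0(t))$ to $S_1$.

Finally, the exact derivatives vanish, so the products in the second step vanish and its partial
sums are $0$ or $c$. This step contributes at most $\tilde{d} \, |c| \Lambda_0(t)$ to $S_2$. In the
third step, the multiplications taken together, each of the $N + 2d$ additions, and the division
each contribute at most $|c| \Lambda_0(t)$. This proves \eqref{constant_data}. \qed

\appendix
\section{When rounding to nearest is better than the standard model}
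This appendix shows that none of the hypotheses behind \eqref{main} can be dropped, and points out a
case which remains open.

{\it Redundant products.} Consider $f = (ab)/b - a$ with $a, b > 1$ and $ab < 2$. The quotient is an
atom equal to an input. For floating point $a$ and $b$ we have $|\fl(ab)/b - a| \leq u/b < u$, so the
quotient is rounded back to $a$. The error is zero, although $S \geq 2a$.

{\it Additions with two shared operands.} The program $f = ((a - b) + b) - a$ is irredundant, but its
first addition has no private operand. For $1 < b < a < 2$ its three additions are exact. The error
is again zero, although $S \geq a$. Compensated summation also reuses both operands of an addition.

{\it The dependence on $\sigma$.} Consider
\[
f = (a + b_1 + \dots + b_\nu) - (a' + b_1 + \dots + b_\nu),
\]
with each parenthesis evaluated from left to right, at a regular point where $a$, $a'$ and all
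partial sums in the parentheses lie in $(1,2)$. Here $\sigma = 2 \nu$ and $S \geq 2 \nu$. The two
parentheses commit the same errors until the first tie. After this tie both partial sums are even,
and their errors coincide from then on. The last subtraction is exact, and the $b_i$ have
$\lambda = 0$. Hence $W \leq 4$, and the constant in \eqref{main} must grow at least like $\sigma/4$.

Camargo and Mascarenhas also compute the extended values as $\tilde{y}_i = \sum_j a_{ij} y_j$, with a
stored matrix. Suppose that the entries of each column, together with $1$, are linearly independent
over $\Q$, as they are for almost every matrix. Then every regular point is generic. Theorem
\ref{thm_patterns} and the construction in Section \ref{sec_worst} give data for which, in high
precision, every inexact operation is rounded up in the even rows and down in the odd rows. This is
the pattern of directions that they imposed by changing the rounding mode. Their particular matrix
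has rational entries, so the corresponding program is not irredundant, and our theorems do not decide
whether it attains a fixed fraction of its standard bound.

\begin{thebibliography}{99}

\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables,
T\^{o}hoku Math. J. 19 (1967), 357--367.

\bibitem{Babai} L. Babai, On Lov\'{a}sz' lattice reduction and the nearest lattice point problem,
Combinatorica 6 (1986), 1--13.

\bibitem{Banaszczyk} W. Banaszczyk, New bounds in some transference theorems in the geometry of
numbers, Math. Ann. 296 (1993), 625--635.

\bibitem{BK} J.-P. Berrut and G. Klein, Recent advances in linear barycentric rational
interpolation, J. Comput. Appl. Math. 259 (2014), 95--107.

\bibitem{Acta} S. Boldo, C.-P. Jeannerod, G. Melquiond and J.-M. Muller, Floating-point
arithmetic, Acta Numer. 32 (2023), 203--290.

\bibitem{BPZ} R. Brent, C. Percival and P. Zimmermann, Error bounds on complex floating-point
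multiplication, Math. Comp. 76 (2007), 1469--1481.

\bibitem{CM} A. P. de Camargo and W. F. Mascarenhas, The stability of extended Floater-Hormann
interpolants, Numer. Math. 136 (2017), 287--313; arXiv:1409.2808.

\bibitem{CHM} M. P. Connolly, N. J. Higham and T. Mary, Stochastic rounding and its probabilistic
backward error analysis, SIAM J. Sci. Comput. 43 (2021), A566--A585.

\bibitem{DV} P. Diamond and I. Vladimirov, Asymptotic independence and uniform distribution of
quantization errors for spatially discretized dynamical systems, Internat. J. Bifur. Chaos 8
(1998), 1479--1490.

\bibitem{GLM} S. Graillat, V. Lef\`{e}vre and J.-M. Muller, On the maximum relative error when
computing integer powers by iterated multiplications in floating-point arithmetic, Numer.
Algorithms 70 (2015), 653--667.

\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM,
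Philadelphia, 2002.

\bibitem{HM} N. J. Higham and T. Mary, A new approach to probabilistic rounding error analysis,
SIAM J. Sci. Comput. 41 (2019), A2815--A2835.

\bibitem{JLM} C.-P. Jeannerod, N. Louvet and J.-M. Muller, Further analysis of Kahan's algorithm
for the accurate computation of $2 \times 2$ determinants, Math. Comp. 82 (2013), 2245--2264.

\bibitem{Klein} G. Klein, An extension of the Floater-Hormann family of barycentric rational
interpolants, Math. Comp. 82 (2013), 2273--2292.

\bibitem{KN} L. Kuipers and H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York,
1974.

\bibitem{LangeRump} M. Lange and S. M. Rump, Sharp estimates for perturbation errors in
summations, Math. Comp. 88 (2019), 349--368.

\bibitem{Linnainmaa} S. Linnainmaa, Taylor expansion of the accumulated rounding error, BIT 16
(1976), 146--160.

\bibitem{Masc} W. F. Mascarenhas, Floating point numbers are real numbers, arXiv:1605.09202.

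\bibitem{FPTaylor} A. Solovyev, M. S. Baranowski, I. Briggs, C. Jacobsen, Z. Rakamari\'{c} and
G. Gopalakrishnan, Rigorous estimation of floating-point round-off errors with symbolic Taylor
expansions, ACM Trans. Program. Lang. Syst. 41 (2018).

\bibitem{SLZ} D. Stehl\'{e}, V. Lef\`{e}vre and P. Zimmermann, Searching worst cases of a
one-variable function using lattice reduction, IEEE Trans. Comput. 54 (2005), 340--346.

\bibitem{Voevodin} V. V. Voevodin, Computational Foundations of Linear Algebra (in Russian),
Nauka, Moscow, 1977.

\end{thebibliography}
\end{document}
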